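# COMPARING ACCEPTANCE PROBABILITIES IN SIMULATED ANNEALING: EXACT IMITATION OR AN EXPONENTIAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider annealing methods that accept a cost change Δ with probability a(Δ/c), where c is the control parameter. We determine when a second function b can do the work of a, for a class containing the Metropolis, heat bath, Hastings and threshold rules. If a is a scale mixture of b, then b, with a randomized and in general non-monotone schedule, reproduces every run of a in distribution. In every other case we construct weighted MAX-SAT problems with N variables and bounded clause length that separate the two. With single flips and a random start, a finds an optimum in O(N log N) steps, while b stays near the worst cost for exponentially many steps under every schedule, adaptive ones included. In particular, each of the Metropolis and heat bath rules can be exponentially better than the other. If b must use a decreasing schedule, and general cost functions on the cube are allowed, an exponential gap occurs unless a is a rescaling of b.

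GENERAL ACCEPTANCE PROBABILITIES; FINITE-TIME PERFORMANCE; ADAPTIVE SCHEDULES; SCALE MIXTURES

## 1. Introduction and summary

The designer of an annealing method chooses a neighborhood structure, a schedule for the control parameter, and an *acceptance probability function* (a.p.f.). Anily and Federgruen (1987) gave convergence conditions for general a.p.f.'s. They closed by pointing to experiments in which non-standard a.p.f.'s outperformed the exponential one. This leaves a basic design question: when is one a.p.f. better than another?

The convergence theory does not settle it. For example, with symmetric generation probabilities the Metropolis and heat bath a.p.f.'s differ by at most a factor of 2. They therefore obey the same convergence conditions; see Hajek (1988) and Tsitsiklis (1989). At a fixed value of the control parameter they have the same steady state and comparable spectral gaps, and the Metropolis rule is the better one in the sense of Peskun (1973). These statements concern a fixed problem and unlimited time. We let the problem grow and ask what can be reached in a reasonable number of steps.

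We consider a.p.f.'s that depend on the cost increment Δ and the control parameter c through Δ/c, subject to the mild conditions of Definition 1. For two such functions a and b, we show that the following properties are equivalent.

(a) *Mixture.* There is a positive random variable ξ with a(x) = E b(x/ξ) for all x.

(b) *Exact imitation.* On every problem, every schedule for a can be replaced by a randomized schedule for b without changing the law of the sequence of solutions.

(c) *No exponential gap.* There is no family of weighted MAX-SAT problems with bounded clause length on which, with single flips and a random start, a reaches an optimum in polynomial time while b needs exponential time under every schedule.

There is thus no intermediate case: b replaces a either at no cost or, in the worst case, at exponential cost. For the customary *decreasing* schedules, and general cost functions on the cube, we show that an exponential gap occurs unless a and b differ only in the unit of c.

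It follows that any two of Hastings' a.p.f.'s, the Metropolis and heat bath rules among them, are exponentially incomparable. Hence no criterion that is insensitive to constant factors in the transition probabilities can decide whether annealing succeeds in polynomial time. It also follows that, when arbitrary schedules are allowed, the linear rule and the rule exp(−(Δ/c)²) are never worse than the Metropolis rule and are sometimes exponentially better.

The implication (a) ⇒ (b) is easy, and its idea is known. Althöfer and Koschnick (1991) observed that annealing is an average of threshold accepting methods. Franz et al. (2001) used convexity to show that thresholds are optimal among monotone rules that accept all improvements. Schuur (1997) classified a.p.f.'s through detailed balance. Running-time separations are known for particular pairs of methods, such as cooling against a fixed temperature (Wegener (2005)) and a move-acceptance heuristic against the Metropolis algorithm (Lissovoi et al. (2023)). Our contribution is the converse (c) ⇒ (a), for all pairs and against all adaptive schedules. The form of the criterion, and the use of a separating hyperplane, are modeled on Blackwell's (1953) comparison of experiments.

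These are worst-case results. The problems are constructed for the given pair, the clause length is a large constant, and the schedule for a is chosen to suit the problem. We make no claim about typical instances or about quadratic cost functions.

Section 2 contains the definitions and the imitation theorem. Section 3 proves the main theorem and applies it to the usual a.p.f.'s. Section 4 treats decreasing schedules.

## 2. Notation and preliminaries

A problem consists of a finite set X, a cost function f on X to be minimized, and a stochastic matrix G = (g_ij). Let s_k be the solution after k steps. If s_k = i, a neighbor j is generated with probability g_ij and accepted with probability

$$a\big((f(j)-f(i))/c_k\big). \tag{1}$$

If it is rejected, s_{k+1} = i.

**Definition 1.** A *profile* is a function a: ℝ → [0,1] such that

(i) a is positive and continuous at every x ≤ 0, and a(−∞) = 1;

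(ii) a is non-increasing and left-continuous on [0,∞), and a(∞) = 0;

(iii) a(x) ≤ a(−x) for x ≥ 0.

A profile is bounded away from 0 on (−∞,0]. Since s ↦ a(−e^s) is uniformly continuous, we also have

$$\sup_{c>0}|a(x/c)-a(x'/c)|\to0\qquad\text{as } x'/x\to1,\quad x,x'<0. \tag{2}$$

We set a(x/∞) = a(0). A function a(x/c_0) with 0 < c_0 < ∞ is a *rescaling* of a.

**Definition 2.** A *schedule* is a sequence of positive random variables c_k with the following property. For some filtration (𝓕_k), both s_k and c_k are 𝓕_k-measurable, and given 𝓕_k the next step follows (1).

A schedule may thus depend on the problem, on the whole past of the run and on outside randomness.

**Definition 3.** The profile a is a *mixture* of b, written a ≼ b, if a(x) = E b(x/ξ) for all x, for some random variable ξ with values in (0,∞).

**Theorem 1.**

(i) If a ≼ b, then property (b) holds.

(ii) If a ≼ b and b ≼ a, then a is a rescaling of b.

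*Proof.* (i) Replace c_k by ξ_k c_k, where the ξ_k are independent copies of ξ. Averaging over ξ_k gives (1).

(ii) Note that a(0) = b(0). Let Z_a > 0 satisfy P(Z_a ≥ x) = a(x)/a(0) for x > 0, and define Z_b likewise. Then Z_a has the law of ξZ_b and Z_b has the law of ξ′Z_a, with independent factors. The characteristic function of log Z_b does not vanish near 0. Hence that of log ξ has modulus 1 near 0, and ξ is constant. ∎

Rescaling a affects none of our statements, and a has only countably many jumps. We may therefore assume that *a is continuous at every rational number*.

**Definition 4.** Let I ⊂ (0,∞) be an interval. A *test for I* consists of non-zero rationals δ_1 = −1, δ_2, …, δ_L, rationals w_1, …, w_L in [−½, ½] and a number μ > 0 such that

$$\sum_l w_l\,a(\delta_l)>0,\qquad \sum_l w_l\,b(\delta_l/c)\le-\mu\quad\text{for all } c\in I\cup\{\infty\}. \tag{3}$$

Taking c = ∞ shows that Σ w_l ≤ −μ.

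**Lemma 1.** If there is no test for I, then a ≼ b, with ξ taking its values in the closure of I.

*Proof.* Enumerate the non-zero rationals as δ_1 = −1, δ_2, …. Let C_L ⊂ ℝ^L be the closed convex cone generated by the vectors (b(δ_l/c))_{l≤L} with c ∈ I ∪ {∞}. Their first coordinates are at least

$$\kappa=\inf_{x\le0}b(x)>0.$$

Suppose that (a(δ_l))_{l≤L} lies outside C_L. Then some linear form w is positive at this vector and non-positive on C_L. Decreasing w_1 slightly, approximating by rationals and scaling gives a test.

So, if there is no test, then for every L there is a finite measure ν_L on I ∪ {∞} such that F_L(x) = ∫ b(x/c) ν_L(dc) is within 1/L of a at δ_1, …, δ_L. The mass of ν_L is at most F_L(−1)/κ. Along a subsequence, ν_L therefore converges weakly to a measure ν on [0,∞]. Put b(x/0) = 1 for x < 0 and b(x/0) = 0 for x > 0. We claim that

$$a(x)=\int b(x/c)\,\nu(dc),\qquad x\ne0. \tag{4}$$

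For x < 0 the integrand is continuous on [0,∞]. Hence (4) holds at the negative rationals, and by continuity for all x < 0. On (0,∞) the F_L are monotone, so they converge to a at its continuity points. The integrand is ν-almost everywhere continuous unless x is the product of a jump point of b and an atom of ν. Thus (4) holds for all but countably many x > 0, and by left-continuity for all of them.

Letting x → ∞ in (4) gives ν({∞}) = 0. Letting x → −∞ then shows that ν has mass 1. The right-hand side of (4) jumps by ν({0}) at the origin, where a is continuous. Hence ν({0}) = 0, and (4) holds at x = 0 as well. ∎

We also need a standard drift estimate; compare Hajek (1982).

**Lemma 2.** Let Y_k be adapted, with Y_0 ≤ y_0 and |Y_{k+1} − Y_k| ≤ 1. Let σ be a stopping time and s > 0. Suppose that

$$E\big(e^{sY_{k+1}}\mid\mathcal F_k\big)\le e^{sY_k}$$

whenever k < σ and y_0 ≤ Y_k ≤ y_1. Then

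$$P\{Y_k>y_1\text{ for some }k\le\min(K,\sigma)\}\le K e^{-s(y_1-y_0-1)}.$$

*Proof.* On this event there is a time m ≤ K with y_0 < Y_m ≤ y_0 + 1, from which Y exceeds y_1 by time min(K,σ) without first returning to (−∞,y_0]. Apply optional stopping for each m, and sum over m. ∎

## 3. Main results

From now on X = {0,1}^N, a neighbor is generated by flipping one uniformly chosen bit, and s_0 is uniform on X. In a *weighted MAX-q-SAT problem*, f is the total weight of the violated clauses, each clause having at most q literals.

**Theorem 2.** Let a and b be profiles such that a is not a mixture of b, and let 0 < α < 1. There are constants q, C, ρ > 0 and weighted MAX-q-SAT problems, with N → ∞ variables and polynomially bounded integer weights, for which the following hold.

(i) Under a, with a deterministic decreasing schedule that takes two values, the solution after ⌈CN log N⌉ steps is a global optimum with probability tending to 1.

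(ii) Under b, with any schedule, the probability is at least 1 − e^{−ρN} that

$$f(s_k)-\min f\ \ge\ (1-\alpha)(\max f-\min f)\qquad\text{for all }k\le e^{\rho N}.$$

Since (b) clearly implies (c), Theorems 1 and 2 establish the equivalence of (a)–(c).

The problems consist of many copies of a fixed *cell*. A cell wanders over a plain until it finds a door. There it takes one of L switches, with increments δ_1, …, δ_L, and falls into a well that records the corresponding label w_l. By (3), the mean label is positive under a and negative under b.

The difficulty is that every switch can be reversed. A schedule for b could reheat the system and try to let only the badly labeled cells choose again. We prevent this by placing an *eraser* next to each well. Any value of c that lets cells climb back to the door also erases labels, good and bad alike, at a much higher rate.

### The cell

Fix a test for an interval I, and put

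$$\theta=\frac16\,\frac{\sum_l w_l\,a(\delta_l)}{\sum_l a(\delta_l)}\in(0,\tfrac1{12}].$$

Choose a rational η > 0, then an integer T, then an integer M, such that

$$\eta\le\frac{\min(\mu,\theta)}{12(L+3)},\qquad (T-1)\kappa\eta\ge10,\qquad (T+1)2^{-T}\le\frac\theta8,\qquad (M-1)\kappa\eta\ge6(L+T+1). \tag{5}$$

We also take M so large that

$$\frac{\sum_l w_l a_l}{\sum_l a_l}\ge\frac{11}2\,\theta,\qquad\text{where } a_l=\frac{M\,a(\delta_l)}{M+a(-\delta_l)}. \tag{6}$$

Let D > max |δ_l| be an integer, to be fixed later.

A cell has d = L + M + T bits. Write its state as ω = (z,y,t) ∈ {0,1}^L × {0,1}^M × {0,1}^T. Let |·| denote the number of ones and e_l the lth unit vector. The *height* h and the *value* v of a state are given by the following table.

| State | Name | h | v |
|---|---|---|---|
| t = 0, z = e_l, y = 0 | entry | δ_l | w_l + 2η |
| t = 0, z = e_l, ∣y∣ = 1 | ramp | −2D | w_l + η |
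| t = 0, z = e_l, ∣y∣ ≥ 2 | well | −3D | w_l |
| t = 0, z = 0, ∣y∣ ≥ 2 | eraser | −2D | 0 |
| t = 0, z = 0, ∣y∣ = 1 | fence | D | 0 |
| ∣t∣ = 1, z = 0, y ≠ 0 | fence | D | 0 |
| ∣t∣ = ∣z∣ = 1, or t = 0 and ∣z∣ = 2 | wall | 2D | η |
| all other states | plain | 0 | 0 |

Entries, ramps and wells are called *labeled*. The *door* is the plain state (0,0,0). For a flip from ω to ω′ we write Δh and Δv for the increments. Always |v| ≤ 1 and |Δv| ≤ 1, and Δh = 0 implies Δv = 0.

Every state with |t| ≥ 2 is plain. By (5), a uniformly chosen state is therefore plain with probability at least 1 − θ/8, and its mean value is at most θ/8.

The plain is connected: from any plain state, set bits of t until |t| ≥ 2, clear y and z, and then clear t. Since δ_1 < 0, it follows from the table that every state is joined to a well by a path along which h does not increase.

**Lemma 3.** For every D and all sufficiently small ε > 0 the following holds. Let c ∈ I ∪ {∞}, β(x) = b(x/c) and Λ = β(D) + (L+T−1)β(5D). Then, for every state ω and every λ ∈ [0,ε],

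$$\sum_{\omega'\sim\omega}\beta(\Delta h+\lambda\Delta v)\,(e^{\eta\Delta v}-1)\ \le\ \eta\Lambda\,\big(\theta/2-v(\omega)\big), \tag{7}$$

where the sum runs over the d neighbors of ω.

*Proof.* First let λ = 0. Put ψ(x) = x + ηx². For |x| ≤ 1 we have e^{ηx} − 1 ≤ ηψ(x) and ψ(x) ≤ x + η ≤ 2. Also ψ(−η) ≤ −η/2. It suffices to show that

$$S=\sum_{\omega'\sim\omega}\beta(\Delta h)\,\psi(\Delta v)\le\Lambda\big(\theta/2-v(\omega)\big).$$

*Case 1: t = 0 and z = 0.* Here v(ω) = 0, and only the L flips in z change v. At the door, (3) gives

$$S\le\sum_l\beta(\delta_l)(w_l+3\eta)\le-\mu/2.$$

If y ≠ 0, these L flips are descents of one common size. Since Σ w_l + 3Lη ≤ −μ/2, we obtain S ≤ −κμ/2.

*Case 2: any other plain state or fence.* Again v(ω) = 0. The only neighbors with non-zero value are walls. There are at most L + 3 of them, and each requires a climb of at least D. Hence

$$S\le2\eta(L+3)\beta(D)\le\Lambda\theta/2.$$

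*Case 3: a wall.* At most two neighbors are labeled. At least T − 1 neighbors, obtained by setting a bit of t, are plain. The remaining terms are non-positive. Hence

$$S\le4-(T-1)\kappa\eta/2\le-1,$$

while θ/2 − v(ω) > 0.

*Case 4: an entry or a ramp.* At least M − 1 flips increase |y|, and these are descents with Δv = −η. Hence

$$S\le2(L+T+1)-(M-1)\kappa\eta/2\le-(L+T+1).$$

On the other hand Λ(θ/2 − v(ω)) ≥ −(L+T).

*Case 5: a well with value w.* The neighbors of different value are among the following: one eraser, at a climb of D; L + T − 1 walls, at a climb of 5D; and at most two ramps, at a climb of D. Hence

$$S\le\beta(D)(\eta-w)+(L+T-1)\beta(5D)(2\eta-w)+4\eta\beta(D)\le\Lambda(6\eta-w),$$

and 6η ≤ θ/2. This proves (7) for λ = 0.

Now let λ ≤ ε, where ε is less than every non-zero |Δh|. For a climb, adding λΔv cannot increase the corresponding term of (7). Indeed, β is non-increasing on (0,∞), and e^{ηΔv} − 1 has the sign of Δv. This settles Cases 2 and 5, where only climbs change v. For a descent, (2) shows that the change in the term tends to 0 with ε, uniformly in c. In Cases 1, 3 and 4 the bound on S holds with a margin of at least min(1, κμ/2), which absorbs this change. ∎

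For n cells in states ω¹, …, ωⁿ, let

$$V=\frac1n\sum_i v(\omega^i).$$

The factor Λ in (7) does not depend on ω. Summing (7) over the cells therefore gives a non-positive total whenever V ≥ θ/2, whatever the value of c ∈ I ∪ {∞}. The next lemma shows that a drives V well beyond this level.

**Lemma 4.** For every sufficiently large τ there is a D such that the following holds for all sufficiently small ε > 0. Let n cells occupy nd of the N bits, with N/n constant. Assume that

(i) the empirical distribution of the cells starts within ℓ¹-distance ε of the uniform distribution;

(ii) a flip generated in one of these cells is accepted with probability a(Δh + ζ), where |ζ| ≤ ε and ζ may depend on the flip and on the past.

Then, with probability tending to 1 as n → ∞, uniformly in the start, after ⌈τN⌉ steps we have V ≥ 4θ and at most θn/2 cells lie outside the wells.

*Proof.* Let Q be the generator of the continuous-time chain on one cell in which each flip has rate a(Δh). As D → ∞, Q converges to a generator Q_∞.

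Under Q_∞ the plain can be left only from the door, to entry l at rate a(δ_l). Entry l leads back to the door at rate a(−δ_l) and to a ramp at total rate M. Ramps lead only to wells, and the wells with a given l form a closed set. From any plain state the chain therefore ends in the wells with index l with probability a_l/Σ_m a_m.

Start this chain from the uniform distribution. By (5) and (6), at every sufficiently large time τ its mean value exceeds 5θ, and it lies outside the wells with probability less than θ/4. Fix such a τ, and choose D so large that both strict inequalities also hold for Q.

Let p_k be the empirical distribution of the n cells, and let P be the stochastic matrix Id + Q/N. Then

$$p_{k+1}=p_kP+r_k+m_k.$$

Here m_k is a martingale difference with ‖m_k‖₁ ≤ 4/n. Also ‖r_k‖₁ ≤ 2dε′/N, where ε′ is the supremum of |a(Δh+ζ) − a(Δh)| over all flips and all |ζ| ≤ ε. The increments Δh are rational, so ε′ → 0 as ε → 0.

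Iterate this relation K = ⌈τN⌉ times. Each coordinate of the accumulated martingale term has variance O(K/n²) = O(1/n). Moreover P^K → e^{τQ}. Thus, with probability tending to 1, p_K is within ε + 2dτε′ + o(1) of the law of the chain Q at time τ. For small ε this gives the assertion. ∎

### Proof of Theorem 2

By Lemma 1 there is a test for I = (0,∞). Construct the cell. Fix τ, D and a rational ε < 1 for which Lemmas 3 and 4 hold. Choose an integer A ≥ 2, and then an integer q ≥ d + 1, such that

$$A\big(1-(2/3)^q\big)-2\ge(1-\alpha)(A+5D+1),\qquad Aq\,(3/4)^{q-1}\le\varepsilon\theta/2. \tag{8}$$

Take n cells and n further bits, so that N = (d+1)n. Let u be the fraction of ones among the further bits, and define

$$f=\sum_{i=1}^n h(\omega^i)+\varepsilon n(1-u)(V-2\theta)+An(1-u^q). \tag{9}$$

This is a polynomial of degree at most q in the N bits. A suitable multiple of it has polynomially bounded integer coefficients. A monomial is the indicator that a certain clause is violated. Its negative is, up to a constant, the sum of the indicators of the other assignments to its variables. Hence f is a weighted MAX-q-SAT cost, up to an additive constant and a positive factor. Neither matters, so we work with (9).

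Since 1 − u^q ≥ 1 − u and A ≥ 2, we have min f = −3Dn. The minimum is attained when u = 1 and all cells are in wells. Also max f − min f ≤ (A + 5D + 1)n. By (8), the inequality in (ii) holds at every solution with u ≤ 2/3.

*Part (ii).* By Hoeffding's inequality, we have V ≤ θ/2 and u ≤ 3/5 at the start, except with exponentially small probability.

A flip in a cell changes f by Δh + ε(1−u)Δv. Sum (7) over the cells, with λ = ε(1−u). This shows that e^{ηnV} has non-positive conditional drift whenever V ≥ θ/2. By Lemma 2, V exceeds θ within K steps with probability at most Ke^{−η(θn/2−1)}.

Suppose now that V ≤ θ and 3/5 ≤ u ≤ 2/3. A flip that raises u changes f by some amount x₊, and a flip that lowers u changes f by −x₋. By (8) and (9), for large n both x₊ and x₋ are at least εθ/2, and they differ by O(1/n). Definition 1(iii) and (2) then give

$$b(x_+/c)\le b(-x_+/c)\le\tfrac65\,b(-x_-/c)$$

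for all c, when n is large. Consequently

$$\tfrac14(1-u)\,b(x_+/c)-\tfrac15\,u\,b(-x_-/c)\le0,$$

which says that (5/4)^{nu} has non-positive conditional drift. Apply Lemma 2 to nu, with σ the first time at which V > θ. It follows that, for a sufficiently small ρ > 0, u stays at most 2/3 for e^{ρN} steps with probability at least 1 − e^{−ρN}.

*Part (i).* Use c = 1 for ⌈τN⌉ steps. By the law of large numbers and Lemma 4, with probability tending to 1 we then have V ≥ 4θ, with at most θn/2 cells outside the wells.

From then on use a value c′ < 1 so small that every deteriorating flip is accepted with probability at most N^{−2}. Over O(N log N) steps, the run agrees with probability 1 − o(1) with one in which all such flips are rejected. Every other flip is accepted with probability at least inf_{x≤0} a(x) > 0.

In this run no cell leaves the wells, since D > ε. The remaining cells can lower V by at most θ, so V ≥ 3θ throughout. By (9), raising u is then an improvement and lowering u is a deterioration. Within O(N log N) steps we therefore reach u = 1, with probability tending to 1.

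After that, a flip in a cell changes f by exactly Δh. Every state has a non-increasing path to a well. Each cell therefore reaches a well within any 2^d of its own updates with probability bounded away from 0. After O(N log N) further steps, all cells are in wells with probability tending to 1. The solution is then optimal and remains so. ∎

### The usual a.p.f.'s

We now apply Theorems 1 and 2. Write a ≺ b if a ≼ b and a is not a rescaling of b. In that case b can imitate a on every problem. By Theorem 1(ii) and Theorem 2, b is also exponentially better than a on some problems.

**1.** *Hastings' a.p.f.'s.* For symmetric G, the family of Hastings (1970), which Anily and Federgruen treat alongside the Metropolis rule, has the profiles

$$a_\gamma(x)=\frac{1+2\,(e^{-|x|}/2)^\gamma}{1+e^x},\qquad1\le\gamma\le\infty.$$

The Metropolis rule is γ = 1 and the heat bath rule is γ = ∞. Mixing preserves the value at 0, and a_γ(0) = ½ + 2^{−γ}. Hence no member of the family is a mixture of another, and *Theorem 2 applies to every two members, in both directions*.

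For the two extreme members, the linear forms behind the tests are very simple. The form β(−2) − β(−1) vanishes for the Metropolis rule at every c, and is positive for the heat bath rule. The form β(1) + β(−1) − β(2) − β(−2) vanishes for the heat bath rule at every c, and is positive for the Metropolis rule.

**2.** *A.p.f.'s that accept every improvement.* Such a profile is determined by its values for x ≥ 0. For p > 0 we have

$$(1+x)^{-p}\ \prec\ e^{-x}\ \prec\ (1-x)^+\ \prec\ 1\{x\le1\}.$$

These are the rule of Tsallis and Stariolo (1996) in its heavy-tailed form, the Metropolis rule, the linear rule tested by Johnson et al. (1989), and the threshold rule of Dueck and Scheuer (1990). The three relations follow from

$$(1+x)^{-p}=\int_0^\infty e^{-xs}\,\frac{s^{p-1}e^{-s}}{\Gamma(p)}\,ds,\qquad e^{-x}=\int_0^\infty(1-x/s)^+\,se^{-s}\,ds,\qquad(1-x)^+=\int_0^1 1\{x\le s\}\,ds.$$

**3.** *Stretched exponentials.* For 0 < p < p′, the function exp(−s^{p/p′}) is the Laplace transform of a positive stable law; see Feller (1971), Section XIII.6. Substituting s = x^{p′} gives

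$$\exp(-x^p)\prec\exp(-x^{p'}).$$

Thus the Metropolis rule is strictly dominated even among a.p.f.'s that are positive everywhere, as Anily and Federgruen require.

**4.** *State-dependent control.* The rule of Bohachevsky et al. (1986), mentioned at the end of Anily and Federgruen (1987), is the Metropolis rule with c multiplied by a power of the current cost. This is a schedule in the sense of Definition 2. So is the control applied to each replica in parallel tempering. Let b be the Metropolis rule, and let a be, for example, the heat bath rule. Then Theorem 2(ii) applies to these methods. By a union bound, it also applies to polynomially many replicas or random restarts.

## 4. Decreasing schedules

The schedule in Theorem 1 fluctuates from step to step. We now show that this cannot be avoided.

**Theorem 3.** Let a and b be profiles such that a is not a rescaling of b. There are constants C, ρ > 0 and cost functions on {0,1}^N, with N → ∞, for which the following hold.

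(i) Under a, with a constant control parameter, a global optimum is reached within CN steps with probability tending to 1.

(ii) Under b, with any non-increasing schedule, adaptive or not, a global optimum is reached within e^{ρN} steps with probability at most e^{−ρN}.

*Proof.* Every c_0 ∈ [0,∞] has a neighborhood whose intersection with (0,∞) admits a test. Otherwise Lemma 1 would give representations a(x) = E b(x/ξ_m) with ξ_m → c_0. If 0 < c_0 < ∞, then a(x) = b(x/c_0) wherever the right-hand side is continuous, and by left-continuity everywhere. This is excluded by hypothesis. If c_0 = 0, then a vanishes on (0,∞), and if c_0 = ∞, then a is constant. Both contradict Definition 1.

By compactness, (0,∞) can be partitioned into intervals I_1, …, I_R, each of which admits a test. Construct a cell of *type r* for each I_r, with its constant θ_r. Use a common τ in Lemma 4.

The problem has R *stages*, each containing n cells of every type. Let V_{jr} be the mean value of the type r cells in stage j. Call stage j *complete* if V_{jr} ≥ 3θ_r for every r. Let J be the first incomplete stage, with J = R + 1 if there is none. Define

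$$f=H\,(R+1-J)+(\text{total height of the cells in stage }J),$$

where the last term is 0 if J = R + 1. Here H = H(n) is at least four times the largest absolute total height of a stage. It is also so large that a(H/2) ≤ N^{−2} and a(x) ≥ 1 − N^{−2} for x ≤ −H/2.

The global optima are the solutions with J = R + 1. Let k_0 = 0, and let k_j be the first time at which J > j.

(i) Take c = 1. With probability 1 − o(1), during O(N) steps every generated flip that raises J is accepted and every one that lowers J is rejected.

Before time k_{j−1}, flips in stage j do not change f and are accepted with probability a(0). This random walk preserves the uniform distribution. By Hoeffding's inequality and a union bound over O(N) times, the cells of stage j satisfy condition (i) of Lemma 4 at time k_{j−1}, with probability 1 − o(1).

From then until a completing flip is generated, flips in stage j are accepted with probability a(Δh). If this rule remained in force, Lemma 4 would give V_{jr} ≥ 4θ_r for every r after ⌈τN⌉ steps, with probability 1 − o(1). A completing flip must therefore be generated by that time, so that k_j ≤ k_{j−1} + ⌈τN⌉. Induction on j proves (i).

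(ii) Let σ_{jr} be the first time k at which J ≥ j and c_k ∉ I_r. Clearly σ_{jr} ≥ k_{j−1}.

Consider a step before σ_{jr} at which θ_r/2 ≤ V_{jr} ≤ θ_r. Then J ≤ j, and for large n no single flip can complete stage j. If J < j, flips in the type r cells of stage j are accepted with probability b(0), which is the case c = ∞ of Lemma 3. If J = j, they are accepted with probability b(Δh/c_k), where c_k ∈ I_r. In both cases (7) applies with λ = 0.

Apply Lemma 2, together with Hoeffding's inequality for the start. For a sufficiently small ρ > 0, the probability is at least 1 − e^{−ρN} that

$$V_{jr}\le\theta_r\quad\text{up to time }\min(\sigma_{jr},e^{\rho N}),\quad\text{for all }j\text{ and }r.$$

Suppose that this event occurs and that k_R ≤ e^{ρN}. Then k_{j−1} ≤ σ_{jr} < k_j for all j and r. So, in each of the R disjoint periods [k_{j−1}, k_j), the control parameter fails to stay within any single one of the intervals I_r. It therefore changes interval at least R times. A non-increasing schedule can do so at most R − 1 times, a contradiction. ∎

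With (m+1)R stages, the same proof covers schedules that change direction at most m times, for any fixed m. A bounded number of reheats therefore does not alter the conclusion.
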